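# Tight Regret Bounds for Cooperative Contextual Bandits with Black-Box Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative contextual bandit problem of Tekin and van der Schaar, a learner serves each context with one of its own arms or calls another learner, whose arms it cannot see. For $\alpha$-Hölder rewards in dimension $D$, they prove regret $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$ when all learners run their algorithm. They ask whether informational asymmetry changes the time order of the optimal regret. We determine the minimax regret, up to logarithmic factors, when the other learners also hide their algorithms and promise only a regret bound. The exponent depends on which moment of the regret is bounded, and on whether the promise covers adaptively chosen calls. In every case it exceeds both the centralized exponent and the exponent above, even if every other learner is minimax optimal. For the usual promise, a bound in expectation for every fixed context sequence, the optimal average regret deteriorates from $T^{-\gamma}$ to $T^{-\gamma^2}$, where $\gamma=\alpha/(2\alpha+D)$.

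## I. Introduction

In this paper we ask how well a learner can use other learners when it knows only that they learn well. We work in the framework of Tekin and van der Schaar [1]. One learner, the *caller*, receives contexts in $[0,1]^D$. It handles each context itself or passes it to another learner, a *provider*, which plays one of its private arms. The caller competes with the best choice for each context.

A centralized learner has minimax regret $\tilde\Theta(T^{1-\gamma})$, where $\gamma=\alpha/(2\alpha+D)$ [2], [3]. The algorithms CLUP and DCZA of [1] achieve $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$, and they prescribe how every provider responds. With prescribed responses the centralized order can be recovered (Remark 1). However, one motivation in [1] is that learners wish to keep their methods to themselves. We therefore replace the prescribed algorithm by a promised regret bound $R$.

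**Example 1.** A network operator can forward suspicious traffic to a security vendor. The vendor discloses neither its detectors nor how it chooses among them. It certifies that its total performance on the forwarded traffic is within $R$ of using its best detector on every item. If the vendor performs poorly on one kind of traffic, it may lack a suitable detector, or it may be spending its regret there.

Suppose the promise bounds the $L^q$ norm of the providers' regret. The case $q=1$ is a bound in expectation, and $q=\infty$ is a bound with high probability. We call the promise *adaptive* if it holds against every caller, and *oblivious* if it holds for every fixed sequence of calls. We prove that the caller's minimax regret is $\tilde\Theta(T(R/T)^\theta)$, where $\theta$ is respectively

$$
\theta_{\rm ad}=\frac1{1+\max\{1/q,\;D/(\alpha+D)\}},\qquad
\theta_{\rm ob}=\frac1{1+1/q+D/\alpha}. \tag{1}
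$$

The lower bounds apply to all algorithms. They use one provider with two arms, which keeps its promise on every problem instance.

Section II compares these results with earlier work, and Section III defines the model. Sections IV and V give algorithms for the two kinds of promise. Section VI proves the matching lower bounds. Section VII treats anytime promises and the need for training, and gives a setting in which the exponent of [1] is exactly optimal. Section VIII concludes.

## II. Related Work

The only lower bound in [1] shows that a particular family of algorithms has linear regret once its training phase is removed. General lower bounds, and the existence of a gap from the centralized problem, are left open there.

Corralling methods combine bandit algorithms that come with regret guarantees [4]–[7]. They compete with the best *single* base algorithm. In the stochastic case, a confidence bound enlarged by the promised regret preserves the time order [5], [6]. Kao, Wei and Subramanian [8] use such bonuses for a leader and a follower. Bounds in expectation are handled in [5], [6] by running several copies of each base algorithm, which a caller cannot do. Arora, Marinov and Mohri [5] show that their method can fail with one copy. Our benchmark selects a different learner for each context. A polynomial loss then remains even under a known, adaptive, high-probability guarantee.

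A provider's regret can be viewed as a one-sided corruption of rewards. Corruption has been studied for linear bandits [9], [10], for Lipschitz arm spaces [11], and for smooth contextual bandits under a fairness constraint [12]. Adding $R/n$ to the confidence radius after $n$ samples, as in [11], would give $\theta=\alpha/(\alpha+D)$ in our adaptive problem with $q=\infty$. Section IV improves this to the optimal $(\alpha+D)/(\alpha+2D)$. Theorem 3 uses the familiar argument of hiding a good action until a budget runs out [9]–[11]. Here the hiding must be done by a learning algorithm that does not know the instance.

An oblivious promise gives no corruption budget at all, since the calls depend on the provider's responses. We restore the promise by the Laplace mechanism [13]. The use of privacy to control adaptivity comes from [14]–[16], and our batching follows private bandit algorithms such as [17]. The matching lower bound uses secret marks, in the spirit of fingerprinting attacks [18]. We are not aware of earlier results giving the exponents (1).

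**Table I.** Time exponent of the regret. In the last four rows $R=\tilde\Theta(T^{1-\gamma})$, and the exponents are tight.

| Setting | Exponent | $\alpha=D=1$ |
|---|---|---|
| Centralized [2], [3] | $1-\gamma$ | $2/3$ |
| All learners run CLUP (upper bound) [1] | $\frac{2\alpha+D}{3\alpha+D}$ | $3/4$ |
| Adaptive, high probability | $1-\gamma\frac{\alpha+D}{\alpha+2D}$ | $7/9$ |
| Adaptive, in expectation | $1-\gamma/2$ | $5/6$ |
| Oblivious, high probability | $1-\gamma\frac{\alpha}{\alpha+D}$ | $5/6$ |
| Oblivious, in expectation | $1-\gamma^2$ | $8/9$ |

## III. Problem Formulation

The caller has $K$ *choices*: one or more arms of its own, and one or more providers. Choice $k$ has a known cost $d_k\in[0,1]$. Provider $j$ has a set $\mathcal F_j$ of at most $F_{\max}$ arms, where $F_{\max}\ge2$. The contexts $x_1,\dots,x_T\in[0,1]^D$ are arbitrary and fixed in advance. In slot $t$:

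1. The caller sees $x_t$ and selects a choice $a_t$.
2. An arm $f_t$ is played. It is $a_t$ if $a_t$ is an arm, and otherwise it is picked by provider $a_t$.
3. A fresh reward $r_t\in[0,1]$ with mean $\pi_{f_t}(x_t)$ is drawn. The caller and the called provider observe it.

The caller does not see which arm a provider plays. The providers follow a *response rule*. This is a randomized map from their past calls, arms and rewards, together with the current slot and context, to an arm. Our upper bounds also allow the rule to use data from the providers' own arrivals.

**Assumption 1.** For every arm, $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|_\infty^\alpha$, where $L>0$ and $0<\alpha\le1$.

We call such functions $L$-Hölder. The Euclidean norm of [1] changes only $L$, and $\alpha>1$ would force constant means. Throughout, $T$ is sufficiently large, and hidden constants depend only on $K,F_{\max},L,\alpha,D,q$.

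### A. The Benchmark and the Regret

For a provider let $\pi_j=\max_{f\in\mathcal F_j}\pi_f$, which is also $L$-Hölder. Put $\mu_k=\pi_k-d_k$ and $\mu^*=\max_k\mu_k$. The regret of [1] is $\mathrm{Reg}=\mathrm E[G+C]$, where

$$
G=\sum_t\big(\mu^*(x_t)-\mu_{a_t}(x_t)\big),\qquad
C=\sum_t c_t,\qquad c_t=\pi_{a_t}(x_t)-\pi_{f_t}(x_t).
$$

We call $C$ the *shortfall*. It is the providers' regret on the calls they receive. All summands are nonnegative, and each slot contributes at most $2$ to $G+C$.

### B. What the Providers Promise

**Definition 1.** Let $q\in[1,\infty]$. The shortfall is *$(R,q)$-bounded* if $\|C\mathbf 1_{\mathcal E}\|_q\le R$ for some event $\mathcal E$ of probability at least $1-1/T$.

A response rule has an *oblivious $(R,q)$ guarantee* if this holds for all rewards satisfying Assumption 1 and all deterministic sequences of contexts and choices. It has an *adaptive $(R,q)$ guarantee* if the choices may instead be made by any algorithm of the caller.

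Let $V_{\rm ob}$ and $V_{\rm ad}$ be the smallest worst-case regrets that a caller can achieve against these two classes. The caller may know $T,R,q,L$ and $\alpha$. We assume

$$T^{1-\gamma}\log T\le R\le T,\qquad\text{and write }\ \epsilon=R/T,\quad \rho=\min\{q,\,1+\alpha/D\}.$$

The lower limit on $R$ is the minimax rate of a provider, up to a logarithm. Note that $\theta_{\rm ad}=\rho/(1+\rho)$.

Let $\xi_t=r_t-\pi_{f_t}(x_t)$ and $\Lambda=2\log(2KT)$. Suppose slots $t_1<t_2<\cdots$ are selected, each before its reward is drawn. The Azuma–Hoeffding inequality gives

$$
\mathrm P\Big(t_n\text{ exists and }\Big|\sum_{i\le n}\xi_{t_i}\Big|>\sqrt{\Lambda n}\Big)\le 2(2KT)^{-4}. \tag{2}
$$

## IV. A Multiscale Algorithm for Adaptive Guarantees

The *Multiscale Allowance Index* (MAI) grants each region an allowance for shortfall, based on its volume and its traffic. It has one parameter $W\ge1$.

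Let $\ell=\lfloor\log_2T/(2\alpha+D)\rfloor$. For $0\le l\le\ell$, partition the context space into the $2^{Dl}$ dyadic cubes of level $l$, and put $h_l=L2^{-\alpha l}$. Let $p_l(t)$ be the level $l$ cube containing $x_t$.

For a cube $p$, let $N_p(t)$ count its contexts up to and including slot $t$. Let $n_{k,p}$ and $\bar r_{k,p}$ be the number and the mean reward of earlier selections of $k$ in $p$. The allowance of a level $l$ cube is

$$B_p(t)=W\big(2^{-Dl}+N_p(t)/T\big).$$

MAI selects a choice maximizing

$$
U_k(t)=\max_{0\le l\le\ell}\Big\{\bar r_{k,p}+\sqrt{\Lambda/n_{k,p}}+B_p(t)/n_{k,p}-h_l\Big\}_{p=p_l(t)}-d_k ,
$$

with $U_k(t)=\infty$ if one of the counts is zero. Shortfall can only lower a sample mean. Taking the maximum over levels therefore lets a coarse cube correct a fine cube whose allowance has been exceeded.

### A. Analysis of the Regret of MAI

Let $C_p(t)$ be the shortfall in $p$ before slot $t$. There are at most $2KT^2$ triples $(k,p,n)$. By (2), with probability at least $1-T^{-2}$,

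$$
-h_l-\sqrt{\Lambda/n_{k,p}}-C_p(t)/n_{k,p}\;\le\;\bar r_{k,p}-\pi_k(x_t)\;\le\; h_l+\sqrt{\Lambda/n_{k,p}} \tag{3}
$$

whenever $p=p_l(t)$ and $n_{k,p}\ge1$. We work on this event.

The selected index is infinite in at most $K2^{D\ell}$ slots. In every other slot, with $k_t^*$ an optimal choice,

$$
\mu^*(x_t)-\mu_{a_t}(x_t)\le\big[U_{a_t}(t)-\mu_{a_t}(x_t)\big]+\big[\mu^*(x_t)-U_{k_t^*}(t)\big]. \tag{4}
$$

**Lemma 1.** The first bracket in (4) sums to at most $4\sqrt{\Lambda K2^{D\ell}T}+2K(\ell+1)(1+\log T)W$.

*Proof.* By (3), the bracket is at most

$$2\sqrt{\Lambda/n_{a_t,p_\ell(t)}}+\sum_l B_{p_l(t)}(T)/n_{a_t,p_l(t)}.$$

For each pair $(k,p)$, the count takes each value at most once in the slots where $k$ is selected in $p$. For the first term use $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz. For the second use $\sum_{i\le T}1/i\le1+\log T$ and the identity $\sum_pB_p(T)=2W$ at each level. ∎

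Call slot $t$ *overdrawn* if $C_p(t)>B_p(t)$ for $p=p_\ell(t)$.

**Lemma 2.** The second bracket in (4) is at most $2h_\ell$ unless the slot is overdrawn. If $C\le W$, it sums to at most $2Th_\ell+4LT(C/W)^{1+\alpha/D}$.

*Proof.* By (3), the bracket is at most $2h_l$ for every level $l$ with $C_{p_l(t)}(t)\le B_{p_l(t)}(t)$. This proves the first claim.

An overdrawn slot in the level $\ell$ cube $p$ has $N_p(t)<TC_p(T+1)/W$. Distinct slots in $p$ have distinct positive values of $N_p(t)$. Summing over $p$, at most $TC/W$ slots are overdrawn.

Let $l\le\ell$ be the largest level with $2^{-Dl}\ge C/W$. Every cube of this level satisfies $C_p(t)\le C\le B_p(t)$, so the bracket never exceeds $2h_l$. Either $l=\ell$ or $2^{-D(l+1)}<C/W$. Hence $h_l\le h_\ell+2L(C/W)^{\alpha/D}$, and the second claim follows. ∎

**Theorem 1.** For any response rule, even with adaptively chosen contexts, MAI satisfies with probability at least $1-T^{-2}$

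$$
G=O\Big(T^{1-\gamma}\sqrt{\log T}+W\log^2T+T\min\{1,C/W\}^{1+\alpha/D}\Big).
$$

Under an adaptive $(R,q)$ guarantee, $\mathrm{Reg}=\tilde O(R+W+T(R/W)^\rho)$. With $W=T\epsilon^{\theta_{\rm ad}}$ this is $\tilde O(T\epsilon^{\theta_{\rm ad}})$.

*Proof.* If $C>W$, use $G\le2T$. Otherwise add Lemmas 1 and 2 and the slots with infinite index, noting that $2^{D\ell}\le T^{1-2\gamma}$ and $h_\ell\le2LT^{-\gamma}$.

The guarantee gives $\mathrm EC\le R+1$ and $\mathrm E\min\{1,C/W\}^{1+\alpha/D}\le(R/W)^\rho+1/T$. The stated $W$ satisfies $W=T(R/W)^\rho\ge R$. ∎

**Remark 1.** Suppose each provider is told to run a separate UCB algorithm for the caller in each level $\ell$ cube. The standard UCB bound gives $C_p(t)=O(h_\ell N_p(t)+\sqrt{N_p(t)\log T})$ with high probability. For these cubes, $B_p(t)\ge\max\{WN_p(t)/T,\;WT^{\gamma-1}\sqrt{N_p(t)}\}$. If $W$ is a large multiple of $T^{1-\gamma}\sqrt{\log T}$, no slot is overdrawn, and $\mathrm{Reg}=\tilde O(T^{1-\gamma})$. This is the idea of [5], [6], [8] applied cube by cube.

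## V. A Noisy Batch Algorithm for Oblivious Guarantees

The *Noisy Batch Index* (NBI) makes its calls depend so weakly on the providers' randomness that an oblivious guarantee can be applied. It has an integer parameter $m$ and a noise scale $b$. Put $\beta=b(1+2\log T)$.

1. Partition the context space into $N=m^D$ equal cubes. For each choice $k$ and cube $p$, group the selections of $k$ in $p$ into batches of sizes $1,2,4,\dots$
2. When a batch $J$ is completed in slot $t$, record $Y_J=\sum_{t'\in J}r_{t'}+Z_t$. The $Z_t$ are independent, with density $e^{-|z|/b}/(2b)$.
3. In the current cube, select a choice maximizing $(Y_J+\beta)/|J|-d_k$, where $J$ is its last completed batch there. The index is infinite if there is none. Break ties in a fixed order.

### A. Analysis of the Regret of NBI

Let $\mathrm P$ be the law of the interaction. Let $\mathrm Q$ be the law obtained when step 2 instead records $\sum_{t'\in J}\pi_{a_{t'}}(x_{t'})+Z_t$. Under $\mathrm Q$ the providers are still called, and they still play arms and observe rewards. Define

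$$
H_t=\sum_{t'\le t}c_{t'}+\sum_{J\text{ completed by slot }t}\Big|\sum_{t'\in J}\xi_{t'}\Big| .
$$

**Lemma 3.** For any response rule, $\mathrm P(H_T>b)\le e\,\mathrm Q(H_T>b)$.

*Proof.* Given the past, every variable has the same conditional law under $\mathrm P$ and $\mathrm Q$, except the records. A record $Y_J$ has a Laplace law of scale $b$ under both, and the two centers differ by $|\sum_{t'\in J}(\xi_{t'}-c_{t'})|$.

Let $\tau$ be the first slot with $H_\tau>b$. The event $\{\tau=t\}$ is determined by the history up to $r_t$, before any record is made in slot $t$. On this event, the differences between the centers of all earlier records sum to at most $H_{t-1}\le b$. The likelihood ratio of this history is thus at most $e$. Hence $\mathrm P(\tau=t)\le e\,\mathrm Q(\tau=t)$, and we sum over $t$. ∎

**Lemma 4.** Assume an oblivious $(R,q)$ guarantee, $b>2R$ and $b\ge8\sqrt{\Lambda KNT}$. Then $\mathrm Q(H_T>b)\le(2R/b)^q+2/T$.

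*Proof.* Under $\mathrm Q$, the choices are a function of $Z_1,\dots,Z_T$ and the fixed instance. Conditionally on these variables the choices are deterministic, so the guarantee applies. Markov's inequality gives $\mathrm Q(C>b/2)\le(2R/b)^q+1/T$.

At most $2KT^2$ batches can occur for the given contexts. By (2), with probability at least $1-T^{-2}$, every completed batch has $|\sum_J\xi_{t'}|\le\sqrt{\Lambda|J|}$. Batch sizes double, so Cauchy–Schwarz gives $\sum_J\sqrt{|J|}\le4\sqrt{KNT}$. The second part of $H_T$ is then at most $b/2$. ∎

**Lemma 5.** If $H_T\le b$ and all $|Z_t|\le2b\log T$, then $G\le2Lm^{-\alpha}T+KN(2+4\beta\log_2T)$.

*Proof.* Each record for choice $k$ is within $\beta$ of $\sum_J\pi_k(x_{t'})$. A finite index therefore lies between $\mu_k(x_t)-Lm^{-\alpha}$ and $\mu_k(x_t)+Lm^{-\alpha}+2\beta/|J|$. So a selection based on batch $J$ adds at most $2Lm^{-\alpha}+2\beta/|J|$ to $G$.

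At most $2|J|$ selections are based on $J$. Each pair $(k,p)$ has at most $\log_2T$ such batches, and at most one selection with infinite index. ∎

**Theorem 2.** Let $w=\epsilon^{\theta_{\rm ob}}$, $m=\lceil w^{-1/\alpha}\rceil$ and $b=3Rw^{-1/q}+8\sqrt{\Lambda KNT}$. Under an oblivious $(R,q)$ guarantee, NBI has $\mathrm{Reg}=\tilde O(T\epsilon^{\theta_{\rm ob}})$.

*Proof.* We have $\mathrm P(|Z_t|>2b\log T)=T^{-2}$. By Lemmas 3 and 4, the hypothesis of Lemma 5 fails with probability at most $e(w+2/T)+1/T$. When it holds, $C\le b$. Thus $\mathrm{Reg}=\tilde O(Tw+Nb)$.

Since $w\ge\epsilon\ge T^{-\gamma}$, we have $N\le2^Dw^{-D/\alpha}\le2^DT^{1-2\gamma}$, so $\sqrt{NT}=O(R)$. Therefore $Nb=\tilde O(T\epsilon\, w^{-1/q-D/\alpha})=\tilde O(Tw)$. ∎

## VI. Lower Bounds on the Regret

We use one arm of the caller, one provider with arms 1 and 2, and zero costs. Any further choices always pay zero.

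### A. Diluting a Good Rule

Let $\mathcal B$ be the rule that runs MAI on the provider's two arms, one step per call, with $W=1$ and with $2L$ in place of $L$. By Theorem 1 there is an $R_0=O(T^{1-\gamma}\sqrt{\log T})$ with the following property. For $2L$-Hölder arms and any adaptive sequence of at most $T$ calls, the shortfall exceeds $R_0$ with probability at most $T^{-2}$. Any rule with this property would serve as $\mathcal B$.

Let $s:[0,1]^D\to[0,1]$ be $L$-Hölder, and let $b\ge0$. The *diluted rule* $\mathcal B[s,b]$ runs $\mathcal B$ with one change. When $\mathcal B$ requests arm 1 at context $x$, the rule plays arm 2 with probability $s(x)$. It gives the reward to $\mathcal B$ as if the requested arm had been played.

This continues while the sum of $s(x_t)$ over all calls, including the current one, is at most $b$. From the first call that violates this condition, the rule runs a fresh copy of $\mathcal B$ without dilution.

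**Lemma 6.** Let $R_1=2R_0+\sqrt{T\log T}$. For all arms satisfying Assumption 1 and every caller, $\mathcal B[s,b]$ has $\mathrm P(C>b+R_1)\le3T^{-2}$.

*Proof.* During dilution, $\mathcal B$ faces arms with means $\pi_1'=(1-s)\pi_1+s\pi_2$ and $\pi_2'=\pi_2$. These are $2L$-Hölder. If $g_t$ is the requested arm, then

$$
c_t\le s(x_t)+\big[\max_g\pi'_g(x_t)-\pi'_{g_t}(x_t)\big]+\big[\pi'_{g_t}(x_t)-\pi_{f_t}(x_t)\big].
$$

The first terms sum to at most $b$. The second terms sum to at most $R_0$, except with probability $T^{-2}$. The third terms are martingale differences of conditional range at most one. They sum to at most $\sqrt{T\log T}$, except with probability $T^{-2}$. The fresh copy adds at most $R_0$, except with probability $T^{-2}$. ∎

For large $T$ we have $R_1\le R/2$. Consider a rule with $\mathrm P(C>b+R_1)\le4T^{-2}$. Its *$v$-mixture* tosses one coin at the start, follows the rule with probability $v$, and otherwise follows $\mathcal B$. Outside an event of probability at most $4T^{-2}$, the mixture has $C\le R_1+b\mathbf 1\{\text{the rule is followed}\}$. Its shortfall is therefore $(R,q)$-bounded if

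$$b\,v^{1/q}\le R/2. \tag{5}$$

### B. The Problem Instances

Let $\kappa=\min\{L,1\}/2$. Given an integer $m$ with $N=m^D\le T/4$, put

$$\Delta=\kappa(4m)^{-\alpha},\qquad n=\lfloor T/(2N)\rfloor\ge T/(4N).$$

Let $z_1,\dots,z_N$ be the centers of the $N$ equal cubes tiling $[0,1/2]^D$, and let $z_0=(1,\dots,1)$. The contexts visit each center $n$ times. They then stay at $z_0$ for the remaining slots, of which there are at least $T/2$.

For $A\subseteq[N]=\{1,\dots,N\}$, define

$$s_A(x)=\kappa\max_{p\in A}\big(1/(4m)-\|x-z_p\|_\infty\big)_+^\alpha,\qquad s_\emptyset=0.$$

This function is $\kappa$-Hölder. It equals $\Delta$ at $z_p$ for $p\in A$, and vanishes at the other centers and at $z_0$.

For $A,S\subseteq[N]$, the instance $I_{A,S}$ has the following arms.

- The provider's arm 1 is Bernoulli with mean $(1-s_A)(1-s_S)$.
- The provider's arm 2 always pays zero.
- The caller's arm pays $\min\{1-\Delta/2,\;1-\kappa(2\|x\|_\infty-1)_+^\alpha\}$. This is $1-\Delta/2$ at the centers and $1-\kappa$ at $z_0$.

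All three satisfy Assumption 1. Write $I_A=I_{A,\emptyset}$. Two facts follow from the definitions.

**(F1)** In $I_{A,S}$, calling the provider at $z_p$ loses at least $\Delta/2$ if $p\in A\cup S$. Not calling it loses at least $\Delta/2$ if $p\notin A\cup S$.

**(F2)** While dilution lasts, the caller's interaction with $\mathcal B[s_S,b]$ on $I_A$ has the same law as its interaction with $\mathcal B$ on $I_{A,S}$. The latter instance depends on $(A,S)$ only through $(A\cup S,A\cap S)$.

### C. Adaptive Guarantees

**Theorem 3.** Suppose an algorithm has regret at most $W\in(0,T]$ against $\mathcal B$ on all the instances above. Let $V$ be its worst-case regret under an adaptive $(R,q)$ guarantee. Then

$$\max\{W,V\}=\Omega\big(T\min\{1,R/W\}^\rho\big).$$

Consequently $V_{\rm ad}=\Omega(T\epsilon^{\theta_{\rm ad}})$.

*Proof.* Let $u=\min\{1,R/(8W)\}$. If $\rho=1+\alpha/D$, take $m=\lceil u^{-1/D}\rceil$ and $v=1$. Otherwise take $m=1$ and $v=u^q$. Put $b=4W/N$. In both cases $N\le T/4$, condition (5) holds, and $v\Delta/N=\Omega(u^\rho)$.

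Run the algorithm against $\mathcal B$ on $I_{[N]}$, and let $\nu_p$ be the number of calls at $z_p$. By (F1), some $p$ has $\mathrm E\nu_p\le2W/(N\Delta)$. For this $p$, Markov's inequality gives $\mathrm P(\nu_p\Delta\le b)\ge1/2$.

Now run it against $\mathcal B[s_{\{p\}},b]$ on $I_{[N]\setminus\{p\}}$. By (F2), the two runs can be coupled until the caller makes a call that takes $\nu_p\Delta$ above $b$. So the event $\{\nu_p\Delta\le b\}$ again has probability at least $1/2$.

If $W\le T\Delta/32$, then on this event $\nu_p\le T/(8N)\le n/2$, and the caller loses at least $n\Delta/4$. The $v$-mixture of $\mathcal B[s_{\{p\}},b]$ has an adaptive guarantee by Lemma 6 and (5). Hence $V\ge vn\Delta/8\ge vT\Delta/(32N)$. If $W>T\Delta/32$, then $W$ itself exceeds this quantity. This proves the first claim.

The rule $\mathcal B$ also has an adaptive guarantee. So if $V<T$, the first claim applies to every $W\in(V,T]$. Letting $W$ decrease to $V$ and solving for $V$ gives $V=\Omega(T\epsilon^{\rho/(1+\rho)})$. ∎

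### D. Oblivious Guarantees

A caller with small regret must mostly stop calling where the provider looks poor. The provider can use this to detect that its calls are adaptive. It performs poorly at a few secret centers and checks whether those centers are abandoned.

Put

$$
\sigma=4\lceil\log_2T\rceil,\qquad w=\epsilon^{\theta_{\rm ob}},\qquad m=32\sigma\lceil w^{-1/\alpha}\rceil,\qquad b=\sigma n\Delta .
$$

Then $N$ is a multiple of 32, and $\sigma\le N/32$. Also $N\le(64\sigma)^DT^{1-2\gamma}\le T/4$.

The *marking rule* draws a uniformly random set $S\subseteq[N]$ of size $\sigma$ and runs $\mathcal B[s_S,b]$. After slot $nN$ it forms

$$\Gamma=\{p\in[N]:\text{ fewer than }n/2\text{ calls have had context }z_p\}.$$

It raises an *alarm* if $|\Gamma|\le N/8$ and $|\Gamma\cap S|\ge\sigma/2$. After an alarm it always plays arm 2. Otherwise it continues as before.

**Lemma 7.** The $w$-mixture of the marking rule has an oblivious $(R,q)$ guarantee.

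*Proof.* For a deterministic sequence of calls, $\Gamma$ is fixed. There is no alarm if $|\Gamma|>N/8$. Otherwise, draw the elements of $S$ one at a time. Any specified $\sigma/2$ draws all fall in $\Gamma$ with probability at most $8^{-\sigma/2}$. The alarm probability is therefore at most $2^\sigma8^{-\sigma/2}\le T^{-2}$.

Without an alarm the rule coincides with $\mathcal B[s_S,b]$. Lemma 6, applied for each $S$, gives $\mathrm P(C>b+R_1)\le4T^{-2}$.

Finally, $\Delta\le w$ and $N\ge\sigma w^{-D/\alpha}$. Hence

$$bw^{1/q}\le\frac{\sigma T\Delta}{2N}\,w^{1/q}\le\frac T2\,w^{1+1/q+D/\alpha}=\frac R2,$$

which is (5). ∎

**Lemma 8.** Suppose an algorithm has regret at most $T\Delta/3200$ against $\mathcal B$ on every $I_{A,S}$. Then, on some $I_A$, the marking rule raises an alarm with probability at least $1/2$.

*Proof.* Draw $A$ uniformly among the subsets of $[N]$ of size $N/32$, independently of $S$. On our context sequence, the sum of $s_S(x_t)$ over the calls never exceeds $b$. So (F2) applies throughout the first $nN$ slots. In particular, $\Gamma$ and $S$ are conditionally independent given $(A\cup S,A\cap S)$.

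By (F1), each element of the symmetric difference $\Gamma\triangle(A\cup S)$ accounts for regret at least $n\Delta/4\ge T\Delta/(16N)$ on $I_{A,S}$. The hypothesis then gives

$$\mathrm E\,|\Gamma\triangle(A\cup S)|\le N/200. \tag{6}$$

Since $|A\cup S|\le N/16$, Markov's inequality yields $\mathrm P(|\Gamma|>N/8)\le 16/200=0.08$.

Next condition on $(A\cup S,A\cap S)$, and let $y=|A\cap S|$. The set $S\setminus A$ is then a uniformly random subset of $A\triangle S$ of size $\sigma-y$. Since $|A\triangle S|\ge N/32-y$ and $\sigma\le N/32$, each element of $A\triangle S$ belongs to $S$ with probability at most $32\sigma/N$. Conditional independence and (6) give

$$
\mathrm E|S\setminus\Gamma|\le\mathrm E|A\cap S|+\frac{32\sigma}N\,\mathrm E|(A\cup S)\setminus\Gamma|\le\frac\sigma{32}+\frac{32\sigma}{200}<\frac\sigma5 .
$$

Thus $\mathrm P(|\Gamma\cap S|<\sigma/2)\le0.4$. The alarm probability, averaged over $A$, is at least $0.52$. Some fixed $A$ attains this average. ∎

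**Theorem 4.** $V_{\rm ob}=\Omega(T\epsilon^{\theta_{\rm ob}}/\log T)$.

*Proof.* If an algorithm violates the hypothesis of Lemma 8, its regret against $\mathcal B$ exceeds $T\Delta/3200=\Omega(Tw/\log T)$ on some instance.

Otherwise, run it on the instance of Lemma 8 against the rule of Lemma 7. An alarm occurs with probability at least $w/2$. After an alarm, the benchmark earns $1$ in each of at least $T/2$ slots at $z_0$, while every choice of the caller earns at most $1-\kappa$. The regret is at least $\kappa wT/4$. ∎

Theorems 1–4 combine into the main result.

**Theorem 5.** For $q\in[1,\infty]$ and $T^{1-\gamma}\log T\le R\le T$,

$$V_{\rm ad}=\tilde\Theta\big(T(R/T)^{\theta_{\rm ad}}\big),\qquad V_{\rm ob}=\tilde\Theta\big(T(R/T)^{\theta_{\rm ob}}\big).$$

**Corollary 1.** Even for $R=T^{1-\gamma}\log T$, both minimax regrets exceed $T^{(2\alpha+D)/(3\alpha+D)}$ by a power of $T$.

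*Proof.* Their exponents are $1-\gamma\theta_{\rm ad}$ and $1-\gamma\theta_{\rm ob}$, while the exponent of [1] equals $1-\gamma\frac{2\alpha+D}{3\alpha+D}$. Since $\alpha\le D$,

$$\theta_{\rm ob}<\theta_{\rm ad}\le\frac{\alpha+D}{\alpha+2D}\le\frac23<\frac34\le\frac{2\alpha+D}{3\alpha+D}.\qquad∎$$

## VII. Discussion

### A. Anytime Guarantees

Some known obstacles to corralling arise from guarantees that hold only at the final time [5]. Our lower bounds persist under the stronger promise that, for every $j$, the shortfall on the first $j$ calls is $(O(R(j/T)^{1-\gamma}),q)$-bounded.

To see this, let $\mathcal A$ be the rule that restarts $\mathcal B$ with horizons of $1,2,4,\dots$ calls, keeping $\Lambda$ at its value for the full horizon. By Lemmas 1 and 2, its shortfall on the first $j$ calls is $O(j^{1-\gamma}\sqrt{\log T})$ for all $j$, except with probability $O(T^{-2}\log T)$.

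Take horizon $2T$, and put $T$ slots at $z_0$ before the contexts of Section VI. The provider uses $\mathcal A$ in this prefix. If it receives at least $T/2$ calls there, it then starts the relevant rule of Section VI. Otherwise it continues with $\mathcal A$. The first $T/2$ calls are always served by $\mathcal A$, so the stronger promise holds.

The prefix has the same law on all our instances. A caller with regret below $\kappa T/4$ makes at least $T/2$ calls in it with probability at least $1/2$. Simulate the prefix conditionally on this event, and then continue that caller. This gives an algorithm for horizon $T$ with at most twice the regret on the instances and rules of Section VI. The proofs of Theorems 3 and 4 apply to it.

### B. Necessity of Training

It is conjectured in [1] that index policies without a training phase can be forced to have linear regret. MAI, like the indices of [5], [6], [8], needs no separate phase. However, no algorithm can avoid many calls to a provider that looks poor. Theorem 3 with $R=W$ shows that an algorithm with regret $W=o(T)$ against $\mathcal B$ has linear regret against some provider whose own regret is at most $W$ with high probability.

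With independent contexts and an anytime promise, all training can be done at the start. The exponent of [1] is then exactly right.

**Theorem 6.** Let the contexts be i.i.d. from an unknown distribution. Suppose that, against every caller and for every $j$, the expected shortfall on the first $j$ calls is at most $j^{1-\gamma}\log T$. Then the minimax regret is $\tilde\Theta(T^{(2\alpha+D)/(3\alpha+D)})$.

*Proof.* The stated exponent equals $1/(1+\gamma)$.

*Lower bound.* Let the caller's arm pay $1/2$. Let $\nu$ be the expected number of calls when both arms of the provider pay zero. The regret on this instance is at least $\nu/2$. With probability at least $1/2$, there are at most $j_0=\lceil2\nu\rceil+1$ calls.

Consider the rule that, with probability $j_0^{-\gamma}$, answers its first $j_0$ calls with arm 2 and then starts $\mathcal A$. Otherwise it starts $\mathcal A$ at once. On any instance, the delay adds at most $j_0^{-\gamma}\min\{j,j_0\}\le j^{1-\gamma}$ to the bound for $\mathcal A$ on the first $j$ calls. So the rule keeps the promise.

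Now let arm 1 pay one and arm 2 pay zero. With probability at least $j_0^{-\gamma}/2$, the caller never earns more than $1/2$ in a slot. Its worst-case regret is thus at least

$$\max\{\nu/2,\;Tj_0^{-\gamma}/4\}=\Omega(T^{1/(1+\gamma)}).$$

*Upper bound.* Begin by selecting each choice in $j_0=\lceil T^{1/(1+\gamma)}\rceil$ predetermined slots. Form sample means in $m^D$ equal cubes, where $m=\lceil j_0^{1/(2\alpha+D)}\rceil$. From then on, select the choice with the highest estimated net reward, without updating the estimates.

Let $P_p$ be the probability of cube $p$, and let $C_p$ be its shortfall during training. The cubes with $j_0P_p<24\log T$ have total probability $\tilde O(m^D/j_0)$. By Chernoff's bound and (2), the following holds with probability $1-O(T^{-2})$. In every other cube, each choice has at least $j_0P_p/2$ samples, and its estimation error is at most

$$Lm^{-\alpha}+\sqrt{2\Lambda/(j_0P_p)}+2C_p/(j_0P_p).$$

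Weighting by $P_p$ and summing gives at most $Lm^{-\alpha}+\sqrt{2\Lambda m^D/j_0}+2\sum_pC_p/j_0$. This has expectation $\tilde O(j_0^{-\gamma})$. Later contexts are independent of the estimates, so

$$\mathrm{Reg}=\tilde O(j_0+Tj_0^{-\gamma}+T^{1-\gamma})=\tilde O(T^{1/(1+\gamma)}).\qquad∎$$

## VIII. Conclusion

We determined the time order of the regret in cooperative contextual bandits when the other learners are known only through a regret bound. The bound of [1] can be improved to the centralized rate if the providers' behavior is prescribed. For arbitrary context arrivals, it cannot even be matched if the providers are merely minimax optimal.

The providers in our lower bounds are constructed to be difficult, and Remark 1 shows that a guarantee for each region of the context space excludes them. The exact logarithmic factors and the optimal dependence on the number of learners remain open.

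## References

[1] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," *IEEE Trans. Signal Process.*, 2015. arXiv:1308.4568.

[2] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," *COLT*, 2010.

[3] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[4] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

[5] R. Arora, T. V. Marinov and M. Mohri, "Corralling stochastic bandit algorithms," *AISTATS*, 2021.

[6] A. Cutkosky, A. Das and M. Purohit, "Upper confidence bounds for combining stochastic bandits," arXiv:2012.13115.

[7] A. Pacchiano et al., "Model selection in contextual stochastic bandit problems," *NeurIPS*, 2020.

[8] H. Kao, C.-Y. Wei and V. Subramanian, "Decentralized cooperative reinforcement learning with hierarchical information structure," *ALT*, 2022.

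[9] I. Bogunovic, A. Losalka, A. Krause and J. Scarlett, "Stochastic linear bandits robust to adversarial attacks," *AISTATS*, 2021.

[10] J. He, D. Zhou, T. Zhang and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," arXiv:2205.06811.

[11] Y. Kang, C.-J. Hsieh and T. C. M. Lee, "Robust Lipschitz bandits to adversarial corruptions," arXiv:2305.18543.

[12] Q. Zhang and W. Wang, "Attack-resistant uniform fairness for linear and smooth contextual bandits," arXiv:2602.04125.

[13] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[14] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *NeurIPS*, 2015.

[15] S. Neel and A. Roth, "Mitigating bias in adaptive data gathering via differential privacy," *ICML*, 2018.

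[16] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias and U. Stemmer, "Adversarially robust streaming algorithms via differential privacy," *NeurIPS*, 2020.

[17] A. Azize and D. Basu, "When privacy meets partial information: A refined analysis of differentially private bandits," arXiv:2209.02570.

[18] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," *FOCS*, 2014.
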